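\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title{Beyond the minimal displacement vector:\\
an asymptotic normal form for nonexpansive mappings\\
on separable Hilbert spaces}
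\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The minimal displacement vector of a nonexpansive mapping $T$ determines
$T^nx$ up to an error $o(n)$. It does not determine what happens when $T$ is
composed with mappings that change from step to step, even if these are only
translations.

We show that every nonexpansive self-mapping $T$ of a separable real Hilbert
space has a unique normal form $N$, the proximal mapping of a support function
followed by an almost periodic linear rotation. For every relatively compact
sequence $(f_n)$, the iterations $x_n=Tx_{n-1}+f_n$ and $x_n'=Nx_{n-1}'+f_n$
differ in norm by $o(n)$. No periodicity or stationarity is assumed. This
classifies nonexpansive mappings by their asymptotic response to such
perturbations. The normal form can also be substituted for $T$ when $T$
alternates with averaged mappings chosen arbitrarily from a finite family with
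comparable displacement ranges. We compute the normal forms of convex
combinations and of compositions with an averaged mapping. Examples show that
compactness and comparability cannot be dropped and that the error $o(n)$
cannot be improved.
\end{abstract}

\section{Introduction and Standing Assumptions}

Our standing assumption is that
\begin{equation}
\boxed{\text{$X$ is a separable real Hilbert space and $T\colon X\to X$ is nonexpansive,}}
\end{equation}
i.e., $1$-Lipschitz. A mapping is \emph{averaged} if it equals
$(1-\alpha)\Id+\alpha R$, where $R$ is nonexpansive and $0<\alpha<1$; the
\emph{firmly nonexpansive} mappings correspond to $\alpha=1/2$. For a nonempty
closed convex set $C$, we write $P_C$ for the projector and
$\sigma_C=\sup\scal{\cdot}{C}$ for the support function. We set
$I:=\{1,\ldots,m\}$, where $m\geq1$.

Pazy \cite{Pazy} proved that the \emph{displacement range} $\Delta_T$ is convex
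and that the \emph{minimal displacement vector} $v_T$ governs the iterates of
$T$:
\begin{equation}\label{e:pazy}
\Delta_T:=\overline{\ran}(\Id-T),\qquad v_T:=P_{\Delta_T}0,\qquad
T^nx=-nv_T+o(n).
\end{equation}
The study of $v_T$ for compositions goes back to Bauschke's theorem \cite{B03}
that it vanishes for compositions of projectors. That theorem was extended in
\cite{BMMW} and made quantitative in \cite{Kohlenbach,Sipos}. For firmly
nonexpansive $T_i$ and convex weights $\lambda_i$, Bauschke and Moursi
\cite{BM18} obtained $\norm{v_{T_m\cdots T_1}}\le\sum_i\norm{v_{T_i}}$ and
$\norm{v_{\sum_i\lambda_iT_i}}\le\norm{\sum_i\lambda_iv_{T_i}}$. They later
strengthened these bounds as follows.

\begin{fact}[{\cite[Theorems 4.1 and 5.1]{BM20}}]\label{f:BM}
Let $T_1,\ldots,T_m$ be nonexpansive on $X$.
\begin{enumerate}
\item[\rm(i)] If at most one $T_i$ is not averaged, then
$\Delta_{T_m\cdots T_1}=\overline{\sum_i\Delta_{T_i}}$.
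\item[\rm(ii)] If $\lambda_i>0$ and $\sum_i\lambda_i=1$, then
$\Delta_{\sum_i\lambda_iT_i}=\overline{\sum_i\lambda_i\Delta_{T_i}}$.
\end{enumerate}
\end{fact}

Through \eqref{e:pazy}, these results describe long compositions in which one
block is repeated. We ask what remains true without the repetition:
\emph{Which features of $T$ determine a composition of length $n$ up to $o(n)$
when the other factors vary arbitrarily?}

The simplest factors are translations. They lead to the iteration
\begin{equation}\label{e:forced}
x_0=x,\qquad x_k=Tx_{k-1}+f_k .
\end{equation}
Two nonexpansive mappings will be called \emph{equivalent} if their sequences
\eqref{e:forced} satisfy $\norm{x_n-x_n'}=o(n)$ for every $x\in X$ and every
sequence $(f_k)$ with relatively compact range. Neither $v_T$ nor $\Delta_T$
determines the equivalence class of $T$ (see Example~\ref{ex:disc}).

Let us call $(Y,U,D)$ an \emph{admissible triple} if
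\begin{itemize}
\item $Y$ is a closed linear subspace of $X$;
\item $U$ is a surjective linear isometry of $Y$, and every orbit
$\{U^kz\}_{k\in\ZZ}$ is relatively compact;
\item $D\subseteq Y$ is nonempty, closed and convex, contains no line, and
satisfies $U(D)=D$.
\end{itemize}
The \emph{model} of such a triple is
\begin{equation}
\boxed{N:=U(\Id-P_D)P_Y.}
\end{equation}
Note that $(\Id-P_D)P_Y$ is the proximal mapping of $\sigma_{D+Y^\perp}$. Our
answer to the question above is this (Theorem~\ref{t:normal}):
\begin{quotation}\noindent\em
Every nonexpansive self-mapping of $X$ is equivalent to the model of exactly
one admissible triple.
\end{quotation}
In a frame that rotates with $U$, the rescaled iteration \eqref{e:forced} with
relatively compact $(f_k)$ becomes a forced gradient flow of $\sigma_D$
(Theorem~\ref{t:flow}), although $T$ need have neither linear nor variational
structure. If in addition $\hat f=\lim_n\frac1n\sum_{k\le n}U^{-k}P_Yf_k$
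exists, then
\[
x_n=nU^n(\hat f-P_D\hat f)+o(n).
\]
The case $f_k\equiv0$ is \eqref{e:pazy}, with $v_T=P_D0$.

Both theorems come from a comparison theorem for compositions
(Theorem~\ref{t:comp}). It allows further factors to be chosen arbitrarily from
a finite family of averaged mappings with comparable displacement ranges. In
particular, when finitely many averaged mappings $T_i$ are composed in any
order that uses each of them with bounded gaps, each $T_i$ may be replaced by
$\Id-P_{\Delta_{T_i}}$ at a cost of $o(n)$ (Corollary~\ref{c:quasi}).

The closest earlier results known to us are the following. If $T$ is linear,
then $D=\{0\}$ and $Y$ is the reversible part in the
Jacobs--de~Leeuw--Glicksberg decomposition \cite{EFHN}, and the normal form
amounts to known results on weighted ergodic averages \cite{BLRT,JL}. For
stationary ergodic sequences of nonexpansive mappings, Gou\"ezel and Karlsson
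\cite{GK} give almost sure convergence of the normalized backward compositions,
without an explicit formula for the limit. Dafermos and Slemrod \cite{DS} found
affine isometries on the $\omega$-limit sets of nonlinear contraction
semigroups. Our $U$ is an analogue at infinity, and it requires no bounded
orbit. Three devices in our proofs are borrowed: the passage from a sequence to
a stationary process, as in Furstenberg's correspondence principle
\cite{EFHN}; the inequality underlying the Fitzpatrick function \cite{Fitz};
and the comparison of two solutions by testing each against the other, as in
B\'enilan's uniqueness proof \cite{Benilan}.

We construct the triple in Section~\ref{s:triple}, treat compositions in
Section~\ref{s:comp}, and derive the normal form in Section~\ref{s:normal}.
Section~\ref{s:calc} contains rules for computing it. We use \cite{BC} for
convex analysis and \cite{EFHN} for ergodic theory.

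\section{The Triple of a Nonexpansive Mapping}\label{s:triple}

For $(u,w)\in X\times X$, set
\begin{equation}
c_T(u,w):=\sup_{p\in X}\big(\scal{u}{p}-\scal{w}{Tp}\big)\geq-\scal{w}{T0}.
\end{equation}
This function is sublinear, and $c_T(u,u)=\sigma_{\Delta_T}(u)$. Fix a dense
sequence $(p_l)_{l\ge1}$ in $X$ and put
$c_r(u,w):=\max_{l\le r}(\scal{u}{p_l}-\scal{w}{Tp_l})$. Each $c_r$ is
sublinear, Lipschitz and weakly continuous, and $c_r\uparrow c_T$. The choice
$p=tu$ gives $c_T(u,w)\ge t\norm u(\norm u-\norm w)-\norm w\norm{T0}$ for all
$t>0$. Hence
\begin{equation}\label{e:mono}
c_T(u,w)<+\infty\quad\Rightarrow\quad\norm u\le\norm w.
\end{equation}

Let $\bX$ be the Banach space of \emph{almost periodic} sequences
$\bz=(z_j)_{j\in\ZZ}$, i.e., of those elements of $\ell^\infty(\ZZ;X)$ whose
shifts form a relatively compact set. The closure of this set is the
\emph{hull} of $\bz$. The hull carries a unique shift-invariant probability
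measure $\mu_\bz$. This measure has full support, and the integral of a
continuous function is its Ces\`aro mean along the shifts of $\bz$. Define
\begin{equation}\label{e:Sigma}
\Sigma_T(\bz):=\int c_T(\xi_{-1},\xi_0)\,d\mu_\bz(\bxi)
=\sup_r\lim_{n\to\infty}\frac1n\sum_{j=1}^nc_r(z_{j-1},z_j).
\end{equation}
The equality holds by monotone convergence. It shows that $\Sigma_T$ is
shift-invariant and is a supremum of continuous sublinear functions on $\bX$.

\begin{lemma}\label{l:const}
If $\bz\in\bX$ and $\Sigma_T(\bz)<+\infty$, then $\norm{z_j}$ does not depend
on $j$.
\end{lemma}
\begin{proof}
By \eqref{e:mono}, $\norm{\xi_{-1}}\le\norm{\xi_0}$ for $\mu_\bz$-almost every
$\bxi$. Both sides have the same integral, so they agree almost everywhere.
They are continuous, so they agree on the whole hull.
\end{proof}

\begin{proposition}\label{p:triple}
There is exactly one admissible triple $(Y,U,D)$ such that, for every
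$\bz\in\bX$,
\begin{equation}\label{e:triple}
\Sigma_T(\bz)=
\begin{cases}
\sigma_D(z),&\text{if $\bz=(U^jz)_{j\in\ZZ}$ for some $z\in Y$;}\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
Moreover, $Y$ is the closed span of $\{z_0\mid\Sigma_T(\bz)<+\infty\}$.
\end{proposition}
\begin{proof}
The set $\mathbf K:=\{\bz\in\bX\mid\Sigma_T(\bz)<+\infty\}$ is a convex cone
that contains $0$ and is invariant under all shifts. Let
$\bz,\bz'\in\mathbf K$. Lemma~\ref{l:const}, applied to $\bz$, $\bz'$ and
$\bz+\bz'$, shows that $\scal{z_j}{z_j'}$ does not depend on $j$. Thus the
terms of any sequence in the closed span $\mathbf Y$ of $\mathbf K$ all have
the same norm. Therefore $\bz\mapsto z_0$ maps $\mathbf Y$ isometrically onto a
closed subspace $Y$ of $X$. It turns the shift into a surjective linear
isometry $U$ of $Y$, and $\mathbf Y=\{(U^jz)_j\mid z\in Y\}$. The orbits of $U$
are relatively compact because $\mathbf Y\subseteq\bX$.

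The function $z\mapsto\Sigma_T((U^jz)_j)$ is a $U$-invariant supremum of
continuous sublinear functions on $Y$. Hence it is the support function of a
nonempty closed convex set $D=U(D)\subseteq Y$. A nonempty closed convex set
$D\subseteq Y$ contains a line with direction $e\in Y\smallsetminus\{0\}$ if
and only if $e$ is orthogonal to $\{z\in Y\mid\sigma_D(z)<+\infty\}$. So $D$
contains no line if and only if the latter set spans a dense subspace of $Y$,
which is the case here. The same criterion shows that any admissible triple
satisfying \eqref{e:triple} has the same $Y$ and $U$, and hence the same $D$.
\end{proof}

We call $(Y,U,D)$ \emph{the triple of $T$}.

For any admissible triple, the closure $G$ of $\{U^k\}_{k\in\ZZ}$ in the strong
operator topology is a compact metrizable abelian group of isometries of $Y$
that preserve $D$. Multiplication by $U$ is uniquely ergodic on $G$, and its
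invariant measure is the Haar probability measure $dV$. If
$\phi\colon Y\to\left]-\infty,+\infty\right]$ is Borel and bounded below on
bounded sets, we write
\[
\phi^G(z):=\int_G\phi(Vz)\,dV .
\]
The hull measure of $(U^jz)_j$ is the image of $dV$ under
$V\mapsto(U^jVz)_j$. So the triple of $T$ satisfies
\begin{equation}\label{e:haar}
(\forall z\in Y)\qquad\sigma_D(z)=\int_Gc_T(U^{-1}Vz,Vz)\,dV.
\end{equation}

\begin{proposition}\label{p:model}
Every admissible triple $(Y,U,D)$ is the triple of its model $N$. Furthermore,
$\{b-P_Db\mid b\in Y\}$ spans a dense subspace of $Y$.
\end{proposition}
\begin{proof}
Let $u\in Y$ satisfy $\sigma_D(u)<+\infty$, and set $d_t:=P_D(tu)$ for $t\ge0$.
The inequality $\scal{tu-d_t}{d_0-d_t}\le0$ yields
$\norm{d_t}^2\le\scal{d_t}{d_0}+t(\sigma_D(u)-\scal u{d_0})$. Thus
\begin{equation}\label{e:normals}
\big(tu-P_D(tu)\big)/t\to u\quad\text{as }t\to+\infty.
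\end{equation}
Since $D$ contains no line, this proves the second assertion.

The points of $X$ are the sums $p=e+d+q$, where $e\in Y^\perp$, $d\in D$, and
$q\in Y$ is normal to $D$ at $d$. For every such sum, $Np=Uq$. Hence
\[
c_N(u,w)=\sup_{e,d,q}\big(\scal ue+\scal ud+\scal uq-\scal w{Uq}\big).
\]
In particular, $c_N(u,Uu)=\sigma_D(u)$ for $u\in Y$, and so
$\Sigma_N((U^jz)_j)=\sigma_D(z)$ for $z\in Y$.

Now suppose that $c_N(u,w)<+\infty$ and $\norm u=\norm w$. Then $u\in Y$,
$\sigma_D(u)<+\infty$, and $\scal uq\le\scal w{Uq}$ for all normal vectors
$q\in Y$. By \eqref{e:normals}, $\norm u^2\le\scal w{Uu}$, which forces $w=Uu$.
Consequently, if $\Sigma_N(\bz)<+\infty$, then Lemma~\ref{l:const} shows that
$\xi_{-1}\in Y$ and $\xi_0=U\xi_{-1}$ for $\mu_\bz$-almost every $\bxi$. This
is a closed condition, so it holds on the whole hull. Thus $z_0\in Y$ and
$\bz=(U^jz_0)_j$.
\end{proof}

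The triple was defined by almost periodic sequences alone. The next lemma
explains why it also controls sequences that have no recurrence at all. A
closed ball of $X$ is compact and metrizable in the weak topology, and its weak
and norm Borel sets coincide.

\begin{lemma}\label{l:stat}
Let $B\subseteq X$ be a closed ball, and let $\nu$ be a shift-invariant Borel
probability measure on $B^\ZZ$ with $\int c_T(\xi_{-1},\xi_0)\,d\nu<+\infty$.
Then $\xi_0\in Y$ and $\bxi=(U^j\xi_0)_{j\in\ZZ}$ for $\nu$-almost every
$\bxi$.
\end{lemma}
\begin{proof}
Almost surely, all the numbers $c_T(\xi_{j-1},\xi_j)$ are finite. By
sublinearity and \eqref{e:mono}, the sequence
$j\mapsto\norm{\xi_j+\xi_{j+l}}$ is then nondecreasing for every $l\in\ZZ$. Its
expectation is constant, so it is almost surely constant. The case $l=0$ and
the parallelogram law now give, almost surely,
\begin{equation}\label{e:iso}
(\forall j,l\in\ZZ)\qquad\norm{\xi_j-\xi_{j+l}}=\norm{\xi_0-\xi_l}.
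\end{equation}

Let $\eps>0$ be rational, and partition $B$ into countably many Borel sets of
diameter at most $\eps$. Let $\Lambda$ be the set of $l\ge1$ such that $\xi_l$
lies in the same cell as $\xi_0$. Almost surely, $\Lambda$ has a density
$\delta>0$. This follows from Birkhoff's theorem, because the conditional
probability of an event is almost surely positive on that event. If
$\norm{\xi_a-\xi_b}>2\eps$, then $a+\Lambda$ and $b+\Lambda$ are disjoint by
\eqref{e:iso}. So at most $1/\delta$ terms of $\bxi$ can be pairwise more than
$2\eps$ apart. Hence $\{\xi_j\}_{j\in\ZZ}$ is totally bounded. By
\eqref{e:iso}, the shifts of $\bxi$ by $a$ and by $b$ are at distance
$\norm{\xi_a-\xi_b}$ in $\ell^\infty(\ZZ;X)$. Thus $\bxi\in\bX$ almost surely.

Finally, \eqref{e:Sigma}, together with bounded and monotone convergence, gives
$\int\Sigma_T\,d\nu=\sup_r\int c_r(\xi_{-1},\xi_0)\,d\nu<+\infty$. Now apply
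\eqref{e:triple}.
\end{proof}

\section{Compositions}\label{s:comp}

We say that nonempty closed convex sets $\Delta_1,\ldots,\Delta_m$ are
\emph{comparable} if there are $\kappa>0$ and $\kappa'\ge0$ such that
\begin{equation}\label{e:comparable}
(\forall i,j\in I)\qquad
\sigma_{\Delta_i}\le\kappa\,\sigma_{\Delta_j}+\kappa'\norm{\cdot}.
\end{equation}
This holds if $m=1$ or if all the sets are bounded. A further instance appears
in Corollary~\ref{c:quasi}. Here is the first of our main results.

\begin{theorem}[comparison of compositions]\label{t:comp}
Let $T'\colon X\to X$ be nonexpansive with the same triple as $T$. For
$i\in I$, let $S_i$ and $S_i'$ be averaged on $X$ with
$\Delta_{S_i}=\Delta_{S_i'}=:\Delta_i$, and suppose that
$\Delta_1,\ldots,\Delta_m$ are comparable. Let $x\in X$ and let $Q\subseteq X$
be compact. Then there is a sequence $\eps_n\to0$ such that, for all
$i_1,\ldots,i_n\in I$ and $f_1,\ldots,f_n\in Q$, the points
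\[
x_0=x_0'=x,\qquad x_k=S_{i_k}Tx_{k-1}+f_k,\qquad
x_k'=S'_{i_k}T'x'_{k-1}+f_k
\]
satisfy $\norm{x_n-x_n'}\le n\eps_n$.
\end{theorem}
\begin{proof}
Let data $(i_k,f_k)_{1\le k\le n}$ be given for infinitely many $n$. Their
dependence on $n$ is suppressed in the notation. It suffices to show that
$\norm{x_n-x_n'}/n\to0$ along a subsequence, and we pass to subsequences
without relabelling.

There is a constant $\beta$ with $\norm{x_k}\le\norm{x_{k-1}}+\beta$, and
likewise for $x'_k$. So the points $u_k:=x_k/n$, where $0\le k\le n$, lie in a
fixed closed ball $B$ centred at $0$. Whenever a variable $t\in[0,1]$ is
present, $k$ stands for $\lceil nt\rceil$. For every Lipschitz function
$\phi\colon Y\to\RR$ and every $\zeta\in L^1:=L^1([0,1];Y)$,
\begin{equation}\label{e:average}
\int_0^1\phi(U^k\zeta(t))\,dt\to\int_0^1\phi^G(\zeta(t))\,dt .
\end{equation}
Indeed, this holds for step functions by unique ergodicity, and these are
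dense.

Put $\sigma_i:=\sigma_{\Delta_i}$. Fix a dense sequence in each $\Delta_i$, and
let $\sigma_{i,r}$ be the support function of its first $r$ terms, so that
$\sigma_{i,r}\uparrow\sigma_i$. Set
\[
\psi_{k,r}:=\sigma_{i_k,r}-\scal{\cdot}{f_k},\qquad
\Psi_r(\zeta):=\lim_n\int_0^1\psi_{k,r}(U^k\zeta(t))\,dt .
\]
For fixed $r$, these integrals are equi-Lipschitz functions of $\zeta$ on the
separable space $L^1$, and they vanish at $0$. We may thus assume that the limit
exists for all $r$ and all $\zeta\in L^1$. Each $\Psi_r$ is Lipschitz, and it
is additive on functions with disjoint supports. For $z\in Y$, set
\[
\theta_r(z):=c_T(U^{-1}z,z)+\sum_{i\in I}(\sigma_i-\sigma_{i,r})(z),\qquad
\Theta_r:=\theta_r^G=\sigma_D+\sum_{i\in I}(\sigma_i-\sigma_{i,r})^G,
\]
where we used \eqref{e:haar}. Let $K:=\{z\in Y\mid\Theta_1(z)<+\infty\}$, and
let $Z$ be the closed span of $K$. Both sets are $G$-invariant and contain $0$.
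By dominated convergence, $\Theta_r\downarrow\sigma_D$ on $K$. Observe that
$\Psi_r$, $\Theta_r$, $K$ and $Z$ are the same for the primed and the unprimed
mappings.

We call $(y,\rho)$ a \emph{limit pair} if $y\colon[0,1]\to Y$ is Borel,
$\rho\colon[0,1]\to\RR$, and the following hold for some constant $\beta$, all
$r$, and all $0\le s\le t\le1$:
\begin{align}
&\rho(0)=0,\qquad\norm{y(t)}\le\rho(t)\le\rho(s)+\beta(t-s),\qquad
\int_0^1\Theta_1(y)<+\infty,\tag{L0}\label{L0}\\
&(\forall z\in K)\qquad
\scal z{y(t)-y(s)}+(t-s)\Theta_r(z)+\Psi_r(\one_{]s,t]}z)\ge0,
\tag{L1}\label{L1}\\
&\tfrac12\rho(t)^2+\int_0^t\sigma_D(y)+\Psi_r(\one_{]0,t]}y)\le0 .
\tag{L2}\label{L2}
\end{align}
Claims 1--4 extract a limit pair from the functions
$y_n(t):=U^{-k}P_Zu_k$. Claim~5 is a uniqueness statement for limit pairs.

\medskip
\textsc{Claim 1:} \emph{Along a subsequence, $y_n(t)\rightharpoonup y(t)\in Z$
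for every $t\in[0,1]$, and $y$ satisfies \eqref{L1}.}

The definitions of $c_T$ and $\sigma_i$ give, for $z\in Y$ and $1\le l\le n$,
\begin{align}
\scal{U^lz}{x_l}
&=\scal{U^lz}{Tx_{l-1}}-\scal{U^lz}{(\Id-S_{i_l})Tx_{l-1}}+\scal{U^lz}{f_l}
\notag\\
&\ge\scal{U^{l-1}z}{x_{l-1}}-\theta_r(U^lz)-\psi_{l,r}(U^lz).\label{e:test}
\end{align}
Call $z\in K$ \emph{generic} if, for every $r$, the Ces\`aro means of
$(\theta_r(U^lz))_{l\ge1}$ converge to $\Theta_r(z)$. By Birkhoff's theorem, if
$z\in K$, then $Vz$ is generic for almost every $V\in G$. In particular, the
generic points are dense in $K$. If $z$ is generic, then \eqref{e:test} shows
that
\[
t\mapsto\scal z{y_n(t)}
+\frac1n\sum_{l=1}^{k}\big(\theta_r(U^lz)+\psi_{l,r}(U^lz)\big)
\]
is nondecreasing. The second summand converges, for each $t$, to
$t\Theta_r(z)+\Psi_r(\one_{]0,t]}z)$. In particular, these monotone functions
are bounded uniformly in $n$. Apply Helly's selection theorem for each $z$ in a
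countable dense set of generic points, and take a diagonal subsequence. Since
$(y_n(t))_n$ is bounded in $Z$, it converges weakly for every $t$. The limit
$y$ is Borel, and \eqref{L1} holds for generic $z$. For an arbitrary $z\in K$,
use generic points $Vz$ with $V\to\Id$ and the identity
$\Theta_r(Vz)=\Theta_r(z)$.

\medskip
\textsc{Claim 2:} \emph{For every $r$, uniformly in $0\le \ell\le n$,}
\begin{equation}\label{e:energy}
\tfrac12\norm{u_\ell}^2+\frac1n\sum_{l=1}^{\ell}
\big(c_r(u_{l-1},u_l)+\psi_{l,r}(u_l)\big)\le o(1).
\end{equation}

For nonexpansive $R$, put $e_R(a):=\frac12(\norm a^2-\norm{Ra}^2)$. Expanding
$\norm{Ra-Rp}^2\le\norm{a-p}^2$, we find
\begin{equation}\label{e:fitz}
(\forall a,p\in X)\qquad e_R(a)\ge\scal ap-\scal{Ra}{Rp}-e_R(p).
\end{equation}
Set $a_l:=Tx_{l-1}$, so that $S_{i_l}a_l=x_l-f_l$. Then
$\frac12\norm{x_l}^2\le\frac12\norm{S_{i_l}a_l}^2+\scal{x_l}{f_l}$, and
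summation yields
\begin{equation}\label{e:balance}
\tfrac12\norm{x_\ell}^2+\sum_{l=1}^\ell
\big(e_T(x_{l-1})+e_{S_{i_l}}(a_l)-\scal{x_l}{f_l}\big)\le\tfrac12\norm x^2 .
\end{equation}
In what follows, $C$ denotes constants that are independent of $n$ and $l$. By
\eqref{e:fitz} with $p=0$, we have $e_T(x_{l-1})\ge-Cn$. Hence
$\sum_{l\le n}e_{S_{i_l}}(a_l)\le Cn^2$. An averaged mapping $S$ with constant
$\alpha$ satisfies (see \cite[Proposition~4.35]{BC})
\[
\norm{a-Sa+S0}^2\le\tfrac{\alpha}{1-\alpha}\big(\norm a^2-\norm{Sa-S0}^2\big),
\]
and we may take the same $\alpha$ for all $S_i$. It follows that
$\sum_{l\le n}\norm{a_l-x_l}^2\le Cn^2$, and so
\begin{equation}\label{e:small}
\sum_{l\le n}\norm{a_l-x_l}\le Cn^{3/2}.
\end{equation}
Let $\eps>0$. Each of the $r$ points that define $\sigma_{i,r}$ is within
$\eps$ of some $p-S_ip$. We use these finitely many $p$ in \eqref{e:fitz} for
$S_i$, and $p_1,\ldots,p_r$ in \eqref{e:fitz} for $T$. This gives
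\begin{align*}
e_T(x_{l-1})&\ge n\,c_r(u_{l-1},u_l)-C_r\big(1+\norm{a_l-x_l}\big),\\
e_{S_{i_l}}(a_l)&\ge n\,\sigma_{i_l,r}(u_l)-\eps\norm{x_l}
-C_{r,\eps}\big(1+\norm{a_l-x_l}\big).
\end{align*}
Insert these bounds into \eqref{e:balance}, divide by $n^2$, and use
\eqref{e:small}. As $\eps$ is arbitrary, \eqref{e:energy} follows.

\medskip
\textsc{Claim 3:} \emph{Along a subsequence, for every nonempty compact
$E\subseteq X$ and $j\in\{0,1\}$,}
\begin{equation}\label{e:twoscale}
\int_0^1\max_{q\in E}\big|\scal{u_{k-j}-U^{k-j}y(t)}{q}\big|\,dt\to0 .
\end{equation}

Put $u_l:=0$ for $l\notin\{0,\ldots,n\}$, and give $B$ the weak topology. We may
assume that the measures $\frac1n\sum_{l=1}^n\delta_{(u_{l+j})_{j\in\ZZ}}$ on
the compact metrizable space $B^\ZZ$ converge weakly to a probability measure
$\nu$, which is shift-invariant. By Claim~2, there is a constant $C$,
independent of $r$, such that
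\begin{equation}\label{e:bound}
\limsup_n\frac1n\sum_{l=1}^n
\Big(c_r(u_{l-1},u_l)+\min_{i\in I}\sigma_{i,r}(u_l)\Big)\le C.
\end{equation}
By monotone convergence, $c_T(\xi_{-1},\xi_0)$ and $\min_i\sigma_i(\xi_0)$ are
$\nu$-integrable. By \eqref{e:comparable}, so is every $\sigma_i(\xi_0)$.
Lemma~\ref{l:stat} shows that $\xi_0\in Y$ and $\bxi=(U^j\xi_0)_j$ almost
surely. The law of $\xi_0$ is therefore invariant under $U$, and hence under
$G$. Thus
\[
\int\Theta_1(\xi_0)\,d\nu=\int\theta_1(\xi_0)\,d\nu<+\infty,
\]
and $\xi_0\in K\subseteq Z$ almost surely. So the continuous function
$\bxi\mapsto\max_{q\in E}|\scal{\xi_{-j}-U^{-j}P_Z\xi_0}{q}|$ has $\nu$-integral
zero. This proves \eqref{e:twoscale} with $y_n$ in place of $y$. To replace
$y_n$ by $y$, note that for each $t$ we have
$\scal{y_n(t)-y(t)}{\cdot}\to0$ uniformly on the compact set
$\{VP_Yq\mid V\in G,\ q\in E\}$, and use bounded convergence.

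\medskip
\textsc{Claim 4:} \emph{With $\rho(t):=\limsup_n\norm{u_k}$, the pair
$(y,\rho)$ is a limit pair.}

By \eqref{e:twoscale}, we may replace $u_k$ and $u_{k-1}$ by $U^ky(t)$ and
$U^{k-1}y(t)$ when the sums in \eqref{e:energy} and \eqref{e:bound} are written
as integrals. Then \eqref{e:bound} and \eqref{e:average} give
\[
\int_0^1\!\!\int_G\Big(c_r(U^{-1}Vy(t),Vy(t))+\min_i\sigma_{i,r}(Vy(t))\Big)
\,dV\,dt\le C .
\]
Let $r\to\infty$ and use \eqref{e:comparable} to obtain
$\int_0^1\Theta_1(y)<+\infty$. The other parts of \eqref{L0} are clear. Next,
let $r'\ge r$, so that $\psi_{l,r'}\ge\psi_{l,r}$. Then \eqref{e:energy}, with
the index $r'$ and $\ell=\lceil nt\rceil$, yields
\[
\tfrac12\rho(t)^2+\int_0^t\!\!\int_Gc_{r'}(U^{-1}Vy(s),Vy(s))\,dV\,ds
+\Psi_r(\one_{]0,t]}y)\le0 .
\]
Let $r'\to\infty$ and use \eqref{e:haar} to obtain \eqref{L2}.

\medskip
\textsc{Claim 5:} \emph{If $(y,\rho)$ and $(y',\rho')$ are limit pairs, then
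$y(1)=y'(1)$ and $\rho(1)=\rho'(1)=\norm{y(1)}$.}

Call $t$ \emph{good} if $y(t)$ and $y'(t)$ lie in $K$. By \eqref{L0}, $t=0$ is
good, and so is almost every $t$. Fix $r$ and a good $t>0$. For a partition
$0=t_0<\cdots<t_J=t$ with good nodes, we have
\[
\scal{y(t)}{y'(t)}=\sum_{j=1}^J\Big(\scal{y(t_{j-1})}{y'(t_j)-y'(t_{j-1})}
+\scal{y'(t_j)}{y(t_j)-y(t_{j-1})}\Big).
\]
Let $\zeta$ and $\zeta'$ equal $y(t_{j-1})$ and $y'(t_j)$, respectively, on
$\left]t_{j-1},t_j\right]$, and let them vanish outside $\left]0,t\right]$.
Applying \eqref{L1} to each term, we get
\begin{equation}\label{e:doubling}
\scal{y(t)}{y'(t)}\ge-\Psi_r(\zeta)-\Psi_r(\zeta')
-\int_0^t\big(\Theta_r(\zeta)+\Theta_r(\zeta')\big).
\end{equation}

To choose the partitions, consider the integrable function
$F:=(y,y',\Theta_r(y),\Theta_r(y'))$ on $[0,t]$. Extend it by $F(0)$ to the left
and by $F(t)$ to the right. Take as interior nodes the points of $\tau+h\ZZ$ in
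$\left]0,t\right[$. They are all good for almost every $\tau\in[0,h]$. Averaged
over $\tau$, the $L^1$ distance from $F$ to its left or its right step
interpolant is at most $\sup_{|s|\le h}\norm{F(\cdot+s)-F}_{L^1(0,t)}$, which
tends to $0$ with $h$. So there is a sequence of partitions with good nodes
along which both interpolants converge to $F$ in $L^1$. We pass to the limit in
\eqref{e:doubling} and then use \eqref{L2}:
\[
\scal{y(t)}{y'(t)}\ge\tfrac12\rho(t)^2+\tfrac12\rho'(t)^2
-\int_0^t\big((\Theta_r-\sigma_D)(y)+(\Theta_r-\sigma_D)(y')\big).
\]
The integral tends to $0$ as $r\to\infty$, by dominated convergence. Since
$\norm{y(t)}\le\rho(t)$ and $\norm{y'(t)}\le\rho'(t)$, we conclude that
$y(t)=y'(t)$ and $\rho(t)=\rho'(t)=\norm{y(t)}$ for every good $t$.

It remains to treat $t=1$, which need not be good. For a good $t<1$, apply
\eqref{L0} and \eqref{L1} on $[t,1]$, with $z=y(t)$ and $r=1$. This gives
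\begin{align*}
\big(\rho(1)^2-\norm{y(1)}^2\big)+\norm{y(1)-y(t)}^2
&=\rho(1)^2-\rho(t)^2-2\scal{y(t)}{y(1)-y(t)}\\
&\le(1-t)\big(C+2\Theta_1(y(t))\big),
\end{align*}
with $C$ independent of $t$, and likewise for $(y',\rho')$. Because
$\Theta_1(y)$ is integrable and $1/(1-t)$ is not, the right-hand side tends to
$0$ along some sequence of good $t\uparrow1$. Claim~5 follows.

\medskip
\textsc{Conclusion:}
Apply Claims 1--4 to $(x_k)$ and to $(x_k')$ along a common subsequence. Since
$y(1)\in Z$, Claim~5 gives
\begin{equation}\label{e:strong}
\limsup_n\norm{x_n/n-U^ny(1)}^2
=\rho(1)^2-2\lim_n\scal{y_n(1)}{y(1)}+\norm{y(1)}^2=0 .
\end{equation}
Similarly, $x_n'/n-U^ny'(1)\to0$. As $y(1)=y'(1)$, the proof is complete.
\end{proof}

We can now pass from the cyclic order of \cite{BM18,BM20} to arbitrary orders
with bounded gaps. The indices need not have asymptotic frequencies.

\begin{corollary}\label{c:quasi}
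Let $T_1,\ldots,T_m$ be averaged on $X$, and set $N_i:=\Id-P_{\Delta_{T_i}}$.
Let $x\in X$ and let $L\ge m$ be an integer. Then
\[
\norm{T_{i_n}\cdots T_{i_1}x-N_{i_n}\cdots N_{i_1}x}=o(n),
\]
uniformly over all words in which any $L$ consecutive letters include every
element of $I$.
\end{corollary}
\begin{proof}
Discarding fewer than $L$ initial letters changes both points by a bounded
amount. So we may cut the word into blocks of length $L$. Each $N_i$ is firmly
nonexpansive, and $\Delta_{N_i}=\Delta_{T_i}$. Consider a block in which $i$
occurs $a_i\in\{1,\ldots,L\}$ times. The two compositions along this block are
averaged. By Fact~\ref{f:BM}(i), both displacement ranges have the support
function $\sum_ia_i\sigma_{\Delta_{T_i}}$. These finitely many functions satisfy
\eqref{e:comparable} with $\kappa=L$, because
$\sigma_{\Delta_{T_i}}+\norm{v_{T_i}}\norm\cdot\ge0$. Apply
Theorem~\ref{t:comp} to the blocks, with $T=T'=\Id$ and $Q=\{0\}$.
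\end{proof}

Neither the comparability in Theorem~\ref{t:comp} nor the bound on the gaps in
Corollary~\ref{c:quasi} can be omitted:

\begin{example}
Let $X=\RR$, $T_1=\frac12\Id$ and $T_2=\Id+1$. Then $N_1=0$ and $N_2=T_2$. Start
at $0$, use the index $1$ at the times $2^l$, and use the index $2$ at all other
times. At time $n=2^l$, where $l\ge1$, the composition of the $T_i$ is at least
$(n/2-1)/2$, whereas the composition of the $N_i$ is $0$.
\end{example}

\section{The Normal Form}\label{s:normal}

We first identify the limit when the other factors are translations. In this
section, $\partial\sigma_D$ is the subdifferential of $\sigma_D$ as a function
on $Y$. By \cite[Th\'eor\`eme~3.6]{Brezis}, for every $g\in L^2([0,1];Y)$ there
is exactly one $w\in W^{1,2}([0,1];Y)$ such that
\begin{equation}\label{e:flow}
w(0)=0,\qquad g(t)-\dot w(t)\in\partial\sigma_D(w(t))
\quad\text{for almost every }t .
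\end{equation}

\begin{theorem}[scaling limit]\label{t:flow}
Let $x\in X$ and let $Q\subseteq X$ be compact. For infinitely many $n$, let
$f^n_1,\ldots,f^n_n\in Q$, and set $x^n_0=x$ and $x^n_k=Tx^n_{k-1}+f^n_k$.
Suppose that the functions
$t\mapsto U^{-\lceil nt\rceil}P_Yf^n_{\lceil nt\rceil}$ converge weakly in
$L^2([0,1];Y)$ to $g$, and let $w$ solve \eqref{e:flow}. Then
$\norm{x^n_n/n-U^nw(1)}\to0$.
\end{theorem}
\begin{proof}
We use the proof of Theorem~\ref{t:comp} with $m=1$ and $S_1=\Id$. Then
$\Theta_r=\sigma_D$, the function $g$ is essentially bounded, and
$\Psi_r(\zeta)=-\int_0^1\scal\zeta g$. The inclusion in \eqref{e:flow} says that
\[
g-\dot w\in D\qquad\text{and}\qquad
\tfrac{d}{dt}\tfrac12\norm w^2=\scal wg-\sigma_D(w).
\]
The first relation gives \eqref{L1} for $w$. The second gives \eqref{L2} and
\eqref{L0} for $(w,\norm w)$, with $\beta=\norm g_\infty+\norm{P_D0}$. Thus
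$(w,\norm w)$ is a limit pair. By Claim~5 and \eqref{e:strong}, every
subsequence has a further subsequence along which $x^n_n/n-U^nw(1)\to0$.
\end{proof}

The weak convergence assumed here always holds along a subsequence. So
Theorem~\ref{t:flow} describes every possible asymptotic behaviour of $x_n/n$
under relatively compact perturbations.

\begin{corollary}\label{c:mean}
Let $(f_k)$ have relatively compact range, and suppose that
$\hat f:=\lim_n\frac1n\sum_{k=1}^nU^{-k}P_Yf_k$ exists. (Both conditions hold
if $(f_k)$ is almost periodic.) Then the sequence \eqref{e:forced} satisfies
\[
x_n=nU^n(\hat f-P_D\hat f)+o(n).
\]
In particular, $v_T=P_D0$.
\end{corollary}
\begin{proof}
In Theorem~\ref{t:flow}, we have $g\equiv\hat f$ and
$w(t)=t(\hat f-P_D\hat f)$. If $(f_k)$ is almost periodic, then so is
$(U^{-k}P_Yf_k)$, because $G$ is compact; hence its mean exists. For the last
assertion, take $f_k\equiv0$, note that $UP_D0=P_D0$, and compare with
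\eqref{e:pazy}.
\end{proof}

We have arrived at the classification announced in the introduction.

\begin{theorem}[normal form]\label{t:normal}
The mapping $T$ is equivalent to the model of exactly one admissible triple,
namely its own. Hence the equivalence classes of nonexpansive self-mappings of
$X$ correspond bijectively to the admissible triples.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:model}, $T$ and the model of its triple have the same
triple. They are equivalent by Theorem~\ref{t:comp}, applied with $m=1$ and
$S_1=S_1'=\Id$.

In view of Proposition~\ref{p:model}, it remains to show that equivalent
mappings have the same triple. Let their triples be $(Y,U,D)$ and $(Y',U',D')$.
Take $b\in Y$ and $f_k:=U^kb$, and set $q:=b-P_Db$. Corollary~\ref{c:mean},
applied to both mappings, gives $U^nq-(U')^nq'\to0$. Here $q':=b'-P_{D'}b'$,
and $b'\in Y'$ is the mean of $((U')^{-k}P_{Y'}f_k)$. An almost periodic
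sequence that tends to $0$ vanishes identically. Thus $q=q'\in Y'$ and
$Uq=U'q$. By Proposition~\ref{p:model}, these vectors $q$ span a dense subspace
of $Y$. So $Y\subseteq Y'$ and $U=U'|_Y$. By symmetry, $(Y,U)=(Y',U')$. But then
$b'=b$, so $P_Db=P_{D'}b$ for every $b\in Y$. Hence $D=D'$.
\end{proof}

We write $N_T$ for the model of the triple of $T$ and call it the \emph{normal
form} of $T$. In finite dimensions, it also yields a criterion for boundedness.
The condition is of the type familiar from \cite{Haraux,LL}, but no periodicity
is needed.

\begin{corollary}
Let $X$ be finite-dimensional and let $(f_k)$ be bounded. Suppose that there are
an integer $L\ge1$ and $\eps>0$ such that, for every $j\ge0$, the set $D$
contains the closed ball of $Y$ with radius $\eps$ and centre
$\frac1L\sum_{k=j+1}^{j+L}U^{-k}P_Yf_k$. Then the sequence \eqref{e:forced} is
bounded.
\end{corollary}
\begin{proof}
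Consider all sequences $\tilde x_0=0$,
$\tilde x_k=T\tilde x_{k-1}+\tilde f_k$ for which there is $j\ge0$ with
$\norm{\tilde f_k-f_{j+k}}\le\eps$ for all $k$. Since $U^j(D)=D$, every average
of $L$ consecutive terms $U^{-k}P_Y\tilde f_k$ lies in $D$. Any weak limit $g$
as in Theorem~\ref{t:flow} therefore takes its values in
$D=\partial\sigma_D(0)$, and then $w=0$. Thus $\tilde x_n/n\to0$ uniformly over
these sequences. Fix $n$ such that $\norm{\tilde x_n}\le\eps n$ for all of them.

Given $j$, choose $\tilde f_k$ recursively so that $\tilde x_k$ is the point
nearest to $x_{j+k}$ in the closed ball of radius $\eps$ about
$T\tilde x_{k-1}+f_{j+k}$. Then
$\norm{x_{j+k}-\tilde x_k}\le\max\{\norm{x_{j+k-1}-\tilde x_{k-1}}-\eps,0\}$.
Hence $\norm{x_{j+n}}\le\max\{\norm{x_j},\eps n\}$ for every $j$.
\end{proof}

The next example shows that compactness cannot be weakened to boundedness, and
that no rate can be added to the error $o(n)$.

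\begin{example}
Let $X=\ell^2$, with unit vectors $(e_j)_{j\ge1}$, and let $T$ be the linear
firmly nonexpansive mapping with $Te_j=(1-1/j)e_j$. Then $N_T=0$. For $x=0$, the
following hold.
\begin{enumerate}
\item[\rm(i)] There is a bounded sequence $(f_k)$ with
$\limsup_n\norm{x_n}/n>0$.
\item[\rm(ii)] For every positive sequence $\eps_n\to0$, there is a constant
sequence $(f_k)$ with $\sup_n\norm{x_n}/(n\eps_n)=+\infty$.
\end{enumerate}
\end{example}
\begin{proof}
The value $c_T(u,w)$ is finite only if $u=Tw$, and $\norm{Tw}<\norm w$ for
$w\ne0$. So $Y=\{0\}$ by Lemma~\ref{l:const}. For (i), let $f_1=0$ and
$f_k=e_{2^l}$ for $2^l<k\le2^{l+1}$. Then
$\scal{x_{2^{l+1}}}{e_{2^l}}=2^l\big(1-(1-2^{-l})^{2^l}\big)\ge2^{l-1}$. For
(ii), note that $\norm{\sum_{k<n}T^k}=n$, and apply the uniform boundedness
principle.
\end{proof}

\section{Convex Combinations and Averaged Factors}\label{s:calc}

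We conclude by lifting Fact~\ref{f:BM} from displacement ranges to normal forms.
If $\norm u=\norm w$, then some surjective linear isometry $O$ of $X$ maps $w$
to $u$. For every nonexpansive $R\colon X\to X$, we then have
\begin{equation}\label{e:twist}
c_R(u,w)=\sup_{p\in X}\big(\scal{Ow}{Op}-\scal w{ROp}\big)
=\sigma_{\Delta_{RO}}(w).
\end{equation}

\begin{theorem}\label{t:calc}
The following hold.
\begin{enumerate}
\item[\rm(i)] For $i\in I$, let $T_i$ be nonexpansive on $X$ with triple
$(Y_i,U_i,D_i)$, and let $\lambda_i>0$ with $\sum_i\lambda_i=1$. Let $Z$ be the
closed span of those $z\in\bigcap_iY_i$ for which $U_1^jz=\cdots=U_m^jz$ for all
$j\in\ZZ$ and all $\sigma_{D_i}(z)$ are finite. Then the triple of
$\sum_i\lambda_iT_i$ is
\[
\Big(Z,\ U_1|_Z,\ \overline{P_Z\big(\textstyle\sum_i\lambda_iD_i\big)}\Big).
\]
\item[\rm(ii)] Let $S$ be averaged on $X$, and set
$\phi:=\sigma_D+(\sigma_{\Delta_S})^G$ on $Y$. Let $Z$ be the closed span of
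$\{z\in Y\mid\phi(z)<+\infty\}$. Then the triple of $ST$ is $(Z,U|_Z,E)$, where
$E\subseteq Z$ is determined by $\sigma_E=\phi$ on $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\norm u=\norm w$. By \eqref{e:twist} and Fact~\ref{f:BM},
\[
c_{\sum_i\lambda_iT_i}(u,w)=\sum_i\lambda_ic_{T_i}(u,w),\qquad
c_{ST}(u,w)=c_T(u,w)+\sigma_{\Delta_S}(w).
\]
Consequently, for every $\bz\in\bX$,
\[
\Sigma_{\sum_i\lambda_iT_i}(\bz)=\sum_i\lambda_i\Sigma_{T_i}(\bz),\qquad
\Sigma_{ST}(\bz)=\Sigma_T(\bz)+\int\sigma_{\Delta_S}(\xi_0)\,d\mu_\bz .
\]
Indeed, this follows by integration if $\norm{z_j}$ is constant. Otherwise, both
sides of each identity are $+\infty$ by Lemma~\ref{l:const}. The triples can now
be read off from Proposition~\ref{p:triple}.
\end{proof}

\begin{corollary}
If $S$ is averaged on $X$, then $N_S=\Id-P_{\Delta_S}$. Hence two averaged
mappings are equivalent if and only if they have the same displacement range.
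\end{corollary}
\begin{proof}
The identity is the model of $(X,\Id,\{0\})$. By Theorem~\ref{t:calc}(ii), the
triple of $S$ is $(Z,\Id,E)$, where $\sigma_{E+Z^\perp}=\sigma_{\Delta_S}$. Thus
$N_S=\Id-P_{E+Z^\perp}=\Id-P_{\Delta_S}$. Now use Theorem~\ref{t:normal}.
\end{proof}

So the displacement range is a complete invariant for averaged mappings. For
general nonexpansive mappings it is not, even in the plane.

\begin{example}\label{ex:disc}
Let $X=\RR^2$, let $U$ be the rotation by an irrational multiple of $\pi$, and
let $T=(\Id-P_C)U$, where $C=\{0\}\times[-1,1]$. Then $v_T=0$ and $\Delta_T=X$,
just as for the zero mapping. However, the triple of $T$ is $(X,U,D)$, where $D$
is the closed disc of radius $2/\pi$ about $0$. For $b\in X$ and $f_k=U^kb$, the
sequence \eqref{e:forced} satisfies
\[
\norm{x_n}/n\to\max\{\norm b-2/\pi,\,0\}.
\]
\end{example}
\begin{proof}
Since $\Id-U$ is surjective, Fact~\ref{f:BM}(i) gives $\Delta_T=X$. The mapping
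$U$ is the model of $(X,U,\{0\})$, and $G$ is the group of all rotations. Hence
$(\sigma_C)^G=\frac2\pi\norm\cdot$. Apply Theorem~\ref{t:calc}(ii) and
Corollary~\ref{c:mean}.
\end{proof}

\end{document}
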